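# CoDiFL: Unbiased Gradients from Sublinear Downloads in Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a client may participate only once, so it has to be sent the model itself. Compressing the model biases the gradient, even if the compressor is unbiased. We show that for networks with analytic nonlinearities, the client can cancel this bias by adding *imaginary* noise to the weights it receives. In the resulting method, CoDiFL, a client downloads $O(\kappa^2R^2\log(m/\delta)+\log(d/\delta))$ bits. Here $d$ is the number of weights, $R$ is their distance from a public initialization, and $\kappa$ bounds the sensitivity of the $m$ pre-activations to the weights. With probability $1-\delta$, the reply coincides with an exactly unbiased gradient estimate for the uncompressed model, and training retains the rate of FedAvg. For wide perceptrons, LSTMs and transformers of fixed depth and sequence length, the download is $\tilde O(R^2\sqrt d)$ bits. We also prove that $\Omega(\min\{d,\kappa^2R^2\log(1/\varepsilon)\})$ bits are necessary for accuracy $\varepsilon$, both for linear gradient estimators and for locally private training.

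## 1. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that remains with its clients (McMahan et al., 2017). In the cross-device setting, most clients have never seen the model before their round. They must download it, and this cost can exclude clients with poor connections.

Dorfman et al. (2023) addressed this problem with DoCoFL. A client first downloads an old model, called the *anchor*, and later a small *correction*. Their experiments compress the anchor to a few bits per weight, but their convergence theorem requires an uncompressed anchor. They leave a guarantee for compressed anchors open.

The difficulty is visible in a single neuron $\tanh\langle w,x\rangle$ with $\|w\|\le R$ and $\|x\|=1$. Conveying $w$ up to Gaussian noise of variance $s^2$ per coordinate takes about $R^2/s^2$ bits, in any dimension. This noise shifts the expected output by $\frac{s^2}{2}\tanh''\langle w,x\rangle+O(s^4)$, and averaging over clients does not remove the shift. Reducing it to $\varepsilon$ in this way costs about $R^2/\varepsilon$ bits.

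Imaginary noise of the same variance shifts the output in the opposite direction, and the client can generate it locally. We show that the cancellation persists through a whole network, although its nonlinearities have complex singularities. The noise only has to keep the pre-activations within a *constant* distance of their true values. We call the resulting method CoDiFL, for complex dithering.

**Contributions.**

- We show that a client can compute a gradient with bias $\varepsilon$ from a download that is logarithmic in $1/\varepsilon$ and has only an additive $\log d$ as its explicit dependence on dimension (Theorem 3.2). This gives the FedAvg rate with both the anchor and the correction compressed.
- For standard wide architectures, we show that $\tilde\Theta(R^2\sqrt d)$ bits are necessary and sufficient for the client to compute such a gradient with bounded variance (Theorem 3.5).
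- We prove that the product $\kappa^2R^2\log(1/\varepsilon)$ is optimal in the sublinear regime, and that ReLU admits no sublinear analogue (Theorem 5.1).
- For a neuron with an arbitrary activation, we show that complex dithering can reproduce every linear scheme, up to constant factors (Theorem 5.2).

## 2. Background and Related Work

### 2.1. Unbiased Weights vs. Unbiased Gradients

**Clients with memory.** Returning clients can be sent compressed differences, whose error decays during training (Philippenko & Dieuleveut, 2021; Gruntkowska et al., 2023). Even then, smoothness alone does not allow independent unbiased compressors to reduce the worst-case downlink traffic (Gruntkowska et al., 2024). Some additional structure is needed.

**Clients without memory.** Unbiased weights give unbiased gradients for least squares (Zhang et al., 2017). For general losses, methods that compress the iterates are guaranteed to reach only a neighborhood of a solution (Khaled & Richtárik, 2019; Chraibi et al., 2019). Hegazy et al. (2024) make the downlink error exactly Gaussian and use it for randomized smoothing. Zukerman et al. (2025) remove the bias of gradient compressors by multilevel sampling.

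### 2.2. Parameter Count vs. Description Length

Noisy weights can be described with few bits (Hinton & van Camp, 1993; Havasi et al., 2019). Norm-based description lengths that are linear in the width underlie the generalization bounds of Neyshabur et al. (2018) and Arora et al. (2018). Acharya et al. (2019) train linear models with communication sublinear in $d$. These quantitative bounds are polynomial in the inverse accuracy or margin.

### 2.3. Putting the Two Together

Cancelling Gaussian error with imaginary noise is an idea from measurement-error statistics (Stefanski, 1989; Novick & Stefanski, 2002). It is exact for entire functions of moderate growth, a class that excludes even one tanh neuron. Our contributions are an exponential error bound for whole networks, its use for downlink compression, and the proof of optimality.

| Method | Download for gradient bias $\varepsilon$ | Scope |
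|---|---|---|
| Rounding | $O(d\log(1/\varepsilon))$ | smooth losses |
| Real Gaussian noise | about $R^2/\varepsilon$ | one tanh neuron |
| **CoDiFL** | $O(\kappa^2R^2\log(m/\varepsilon)+\log(d/\varepsilon))$ | analytic networks |
| **Lower bound** | $\Omega(\min\{d,\kappa^2R^2\log(1/\varepsilon)\})$ | one tanh neuron |

## 3. CoDiFL

**Design Goals.** We want the total download to be much smaller than the model, with most of it available before the client's round. The bit budget should hold for every client, not just on average.

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$. The objective $f$ is $\beta$-smooth, and $M=f(w_0)-\inf f$. Each round uses $S$ new clients, whose losses $\ell$ are independent and satisfy
$$\mathbb E\nabla\ell(w)=\nabla f(w),\qquad \mathbb E\|\nabla\ell(w)-\nabla f(w)\|^2\le\sigma^2 .$$
Each client shares its own independent randomness with the PS.

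Each loss extends holomorphically to an open set $\Omega\subseteq\mathbb C^d$, on which the client can run its forward pass. The gradient there is the holomorphic one, computed by backpropagation without conjugation. Throughout, $Z=X+iY$ with independent $X,Y\sim\mathcal N(0,I_d)$.

**Assumption 3.1** (sensitivity $\kappa$ at $w\in\Omega\cap\mathbb R^d$). There are holomorphic functions $a_1,\dots,a_m:\Omega\to\mathbb C$, $m\ge1$, and a norm $\|\cdot\|_*$ on $\mathbb C^d$ with $\mathbb E\|Z\|_*\le\kappa$, such that
$$U=\Big\{z\in\Omega:\ \|z-w\|_*\le1,\ \max_j|a_j(z)-a_j(w)|\le1\Big\}$$
is compact, and $\|\nabla a_j\|\le\kappa$ and $\|\nabla\ell\|\le G$ on $U$.

In a network, the $a_j$ are the inputs of the nonlinearities, rescaled so that a change of size one stays away from singularities. Only first derivatives are bounded. We verify the assumption in §3.3.

### 3.1. Overview

Let $y$ be a vector known to the client, such as an initialization generated from a public seed. Following the anchor and correction of DoCoFL, write
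$$w_t=y+\underbrace{(w_{t-\tau}-y)}_{\text{anchor}}+\underbrace{(w_t-w_{t-\tau})}_{\text{correction}} .$$
Both parts are sent with the code of §4. Its error is $\mathcal N(0,\frac{s^2}2I)$, up to total variation $\delta/4$.

> **Algorithm 1: Parameter Server**
> 1. At round $t-\tau$, send an independently encoded anchor to each client of round $t$.
> 2. At round $t$, send each of them an independently encoded correction.
> 3. Average their replies into $\bar g_t$, and set $w_{t+1}=w_t-\eta\bar g_t$.

> **Algorithm 2: Client**
> 1. Add the two decoded vectors to $y$, obtaining $\hat w$.
> 2. Draw $Y\sim\mathcal N(0,I_d)$ and set $z=\hat w+isY$.
> 3. Reply $\hat g=\operatorname{Re}\nabla\ell(z)$ if $z\in\Omega$ and $\|\nabla\ell(z)\|\le G$. Otherwise reply $0$.

The correction does not repair the error in the anchor. That error has norm of order $s\sqrt d$, which can be far larger than the transmitted vector.

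### 3.2. Theoretical Guarantee

The integer $k$ below trades bits for variance. Taking $k=1$ already removes the bias.

**Theorem 3.2.** *Let $k\ge1$, $0<\delta\le1/(2k)$, and $s^{-2}=8k\kappa^2\ln(12m/\delta)$. Fix $y,w_{t-\tau},w_t$, and let $\ell$ satisfy Assumption 3.1 at $w_t$.*

1. *For each transmitted vector $v$, the message length is always at most*
$$O\big(k\kappa^2\|v\|^2\log(m/\delta)+\log(d/\delta)\big).$$
2. *The reply can be coupled with a random vector $g^*$ such that $\|g^*\|\le G$ and*
$$\mathbb P(\hat g\ne g^*)\le\delta,\qquad \mathbb Eg^*=\nabla\ell(w_t),\qquad \mathbb E\|g^*-\nabla\ell(w_t)\|^2\le4G^2/k .$$

The proof, and those of the next two corollaries, are in Appendix A.

**Corollary 3.3.** *If Assumption 3.1 holds for all clients at all iterates, then CoDiFL with a suitable $\eta$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\in O\left(\sqrt{\frac{M\beta(\sigma^2+G^2/k)}{TS}}+\frac{M\beta}T+G^2\delta^2\right).$$

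- The first two terms are the rate of uncompressed FedAvg with one local step and variance $\sigma^2+G^2/k$.
- The last term is negligible for $\delta=1/(2kT)$, which costs a logarithmic factor in the download.
- The age $\tau$ of the anchor does not enter the rate. It enters the length of the correction, through $\|w_t-w_{t-\tau}\|\le\eta G\tau$.

When the weights are far from every public vector, it is cheaper to send a rounded model as $y$.

**Corollary 3.4.** *Let $y$ be $w_{t-\tau}$ rounded to $s\mathbb Z^d$, where $\|w_{t-\tau}\|\le R$. Then $y$ and the anchor together take at most $d\log_2\big(1+R/(s\sqrt d)\big)+O(d+\log(1/\delta))$ bits.*

*Proof Sketch.* Up to the coding error, $z$ is the position at time $s^2$ of a complex Brownian motion started at $w_t$. Itô's formula has no second-order term for holomorphic functions. Hence, until the path leaves $U$, all pre-activations and the gradient are martingales. The pre-activations fluctuate by about $\kappa s$, so an exit is exponentially unlikely. We take $g^*$ to be the real part of the gradient at the stopped path. $\square$

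### 3.3. Wide Networks

We describe architectures by a variant of the tensor programs of Yang (2019). A *program of width $n$* has trainable matrices $W_1,\dots,W_L\in\mathbb R^{n\times n}$, so $d=Ln^2$. Its inputs are vectors of norm at most $\sqrt n$ and scalars in $[-1,1]$. It has a fixed number of lines, each of one of the following forms, where $\rho>0$ is fixed.

- **(P1)** The vector $W_lu$ or $W_l^\top u$.
- **(P2)** The vector $cu+u'$, where $c$ is a scalar.
- **(P3)** The scalar $u^\top u'/n$.
- **(P4)** A real function applied coordinatewise to several vectors. It is holomorphic near $\{\max_j|\operatorname{Im}z_j|\le\rho\}$ and has bounded first derivatives on that set.
- **(P5)** A real function of several scalars. It is holomorphic near the closed $\rho$-neighborhood, in the maximum norm, of a fixed closed real set that contains its arguments at all real weights.

The last scalar is the loss. Line (P4) covers tanh, sigmoid, softplus, GELU, SiLU and LSTM gating. Line (P5) covers softmax, cross-entropy and the factor $(c+c_0)^{-1/2}$, $c_0>0$, of layer normalization. Attention logits are formed by (P3). Biases and readout vectors are written as $W_l\sqrt n\,e_1$.

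**Theorem 3.5.** *Fix a program and a constant $A$, and suppose $\max_l\|W_l\|_{\rm op}\le A$. Then Assumption 3.1 holds with $\kappa=O(\sqrt n)$, $m=O(n)$ and $G=O(1)$, where the constants depend only on the program and $A$. Consequently, with $k=1$ and $\tau=0$:*

1. *If $\|w-y\|\le R$ for a public $y$ and $R\ge1$, the download is $O(nR^2\log(n/\delta))$ bits.*
2. *Without any such $y$, the download is $\frac12\log_2\log(n/\delta)+O(1)$ bits per weight, provided $\log(1/\delta)\le d$.*

*Conversely, there are a two-layer tanh program and a constant $A$ with the following property. For $1\le R^2\le n$, any scheme in which the client computes a gradient with bias at most $1/4$ and second moment at most $V$ needs $n\lfloor R^2\rfloor/(6V)-1$ bits.*

The normalization is the spectral scaling used for feature learning (Yang et al., 2023). Since $G=O(1)$, a given schedule of step sizes moves the weights a distance that is bounded independently of the width. The first bound is then $\tilde O(\sqrt d)$, with no restriction on the rank of the updates. The constants may grow exponentially with depth. The proof is in Appendix B.

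## 4. Anchor and Correction Compression

We use rejection sampling from shared candidates (Harsha et al., 2010), applied in blocks as in Havasi et al. (2019). Choosing the blocks from the input gives a worst-case length bound.

**Lemma 4.1.** *For $s>0$ and $0<\delta\le1/2$, there is a code with shared randomness that encodes any $v\in\mathbb R^d$ in $O(\|v\|^2/s^2+\log(d/\delta))$ bits. The decoded vector is within total variation $\delta$ of $\mathcal N(v,s^2I)$. The encoder examines $\operatorname{poly}(d/\delta)$ candidates.*

*Proof.* Let $\lambda=\ln(2d/\delta)$ and $q=s\sqrt\lambda$. Write $v=q\nu+r$, where $\nu$ is $v/q$ rounded toward zero. Since $\|\nu\|_1\le\|\nu\|^2\le\|v\|^2/q^2$, we can send $\nu$ as a list of at most $\|v\|^2/q^2$ signed coordinates.

We have $|r_j|\le q$ and $\|r\|\le\|v\|$. Cut $r$ into consecutive blocks whose squared norms lie in $[q^2,2q^2]$, except that the last may be smaller. There are at most $\min\{d,1+\|v\|^2/q^2\}$ blocks. Send their endpoints.

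For a block $r'$, let $P=\mathcal N(r',s^2I)$ and $Q=\mathcal N(0,s^2I)$. Under $P$, the variable $\ln(dP/dQ)$ is Gaussian with mean at most $\lambda$ and variance at most $2\lambda$. It therefore exceeds $3\lambda$ with probability at most $e^{-\lambda}$.

Draw $\lceil2\lambda e^{3\lambda}\rceil$ shared candidates from $Q$, and accept each with probability $\min\{1,e^{-3\lambda}dP/dQ\}$. Send the first accepted index, or an arbitrary index if there is none. Each candidate is accepted with probability at least $e^{-3\lambda}/2$, so all are rejected with probability at most $e^{-\lambda}$. An accepted candidate has law proportional to $\min\{P,e^{3\lambda}Q\}$, which is within $e^{-\lambda}$ of $P$.

The decoder concatenates the chosen candidates and adds $q\nu$. The total error is at most $2de^{-\lambda}=\delta$. We sent $O(1+\|v\|^2/q^2)$ items of $O(\lambda)$ bits each. $\square$

## 5. Lower Bounds

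A client that uploads its example needs no download, so a lower bound must restrict the replies. We consider two restrictions. In both, $\|w\|\le R$, $\|x\|\le1$, and each client receives one of $2^b$ messages. Computation and shared randomness are unlimited.

**Linear schemes.** The PS chooses the message from $w$. From the message and $x$, the client computes a vector $\Phi$ in a separable real Hilbert space. The PS chooses a vector $\Psi$ from $w$ and estimates $\varphi(\langle w,x\rangle)$ by $\langle\Psi,\Phi\rangle$. The scheme has *moment* $V\ge1$ if $\mathbb E\|\Psi\|^2\|\Phi\|^2\le V$ for all $w,x$. Its *bias* is the largest absolute bias over $w,x$.

The target is the derivative of $v\,\varphi(\langle w,x\rangle)$ with respect to the output weight $v$. Taking $\Psi=1$ covers every method in which the client computes the estimate itself. General $\Psi$ also covers linear sketches and reweighting by the PS.

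**Private protocols.** The PS contacts $N$ clients in turn, once each, and chooses its messages adaptively. Each client holds an independent example $(x,\chi)$ with $\chi=\pm1$. It replies from a countable alphabet, and changing its example changes each reply probability by a factor of at most $e^\alpha$. The task is to fine-tune a model $\bar w$, $\|\bar w\|\le R$, that only the PS holds:
$$f(w,v)=\tfrac12\|w-\bar w\|^2+\tfrac12v^2-\tfrac v2\,\mathbb E\big[\chi\tanh\langle w,x\rangle\big].\tag{1}$$

**Theorem 5.1.** *For every $a\ge1$ there are $c,C>0$ such that the following holds. If $R\ge C$, $\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$, then*
$$b\ge c\min\{d,\ R^2\log(1/\varepsilon)\}$$
*for each of the following:*

1. *every linear scheme for $\varphi=\tanh$ with bias $\varepsilon$ and moment $\varepsilon^{-2a}$;*
2. *every private protocol with $4Ne^\alpha\le\varepsilon^{-a}$ that, on every instance of (1), finds a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$.*

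*Moreover, for the ReLU derivative $\varphi(t)=\mathbf 1\{t>0\}$, every linear scheme with bias $1/4$ has $b+\log_2V\ge d/64-4$.*

For $|v|\le1$, the loss $v\tanh\langle w,x\rangle$ satisfies Assumption 3.1 with $\kappa=1$ and $G=O(1)$. To see this, take $a_1=w^\top x$, $a_2=v$ and $\|z\|_*=\|z\|/\sqrt{2d+2}$. Thus Theorem 3.2 is optimal up to a constant whenever $\log d\lesssim R^2\log(1/\varepsilon)\lesssim d$. Rescaling the weights replaces $R$ by $\kappa R$.

The last result shows that complex dithering is essentially optimal for every activation.

**Theorem 5.2.** *Suppose a function $\varphi$ has a $b$-bit linear scheme with bias $\varepsilon\le1/2$ and moment $V$. Let $D=b+\lceil\log_2(V/\varepsilon)\rceil$ and $s=R/(40\sqrt D)$, and assume $d>64D+1$. Then there is a real polynomial $p$ such that, for all $\|w\|\le R/8$ and $\|x\|\le1$, the estimate*
$$\operatorname{Re}\,p\big((w+sZ)^\top x\big)$$
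*has bias at most $2\varepsilon$ and second moment at most $50V$.*

At this noise level, Lemma 4.1 uses $O(D+\log(d/\delta))$ bits.

Both theorems are proved in Appendix C. The key step is that the mean of any short-message scheme is close to a polynomial of Gaussian growth in the complex plane. The use of hypercontractivity against short messages follows Gavinsky et al. (2007) and Klartag & Regev (2011). The passage to private training is related to the moment-matching argument of Dagan & Feldman (2020).

## 6. Conclusion

A client does not need an accurate copy of an analytic network to contribute an essentially unbiased gradient. The download it needs is governed by the distance the weights have moved and by the sensitivity of the pre-activations. Appendix D lists the remaining limitations.

## A. Proof of Theorem 3.2

Part 1 follows from Lemma 4.1. For part 2, write $w=w_t$ and $s_0^2=ks^2$. Let $B_r=X_r+iY_r$, where $X$ and $Y$ are independent standard Brownian motions in $\mathbb R^d$. By Lemma 4.1, the client's point $z$ can be coupled to equal $w+B_{s^2}$ with probability at least $1-\delta/2$.

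Let $\zeta$ be the exit time of $w+B_r$ from the open set obtained by making the inequalities defining $U$ strict. Since $U$ is compact, the stopped path $z_r=w+B_{r\wedge\zeta}$ stays in $U$. At time $\zeta$, one of the inequalities is an equality.

For a holomorphic function $H$ on $\Omega$, the Cauchy–Riemann equations cancel the second-order term in Itô's formula:
$$H(z_r)=H(w)+\int_0^{r\wedge\zeta}\nabla H(z_u)^\top dB_u .\tag{2}$$
The real and imaginary parts are bounded martingales. Each has quadratic variation $\int_0^{r\wedge\zeta}\|\nabla H(z_u)\|^2du$.

**Bounding the exit probability.** If $|a_j(z_r)-a_j(w)|=1$, then the real or imaginary part of this difference has absolute value at least $1/\sqrt2$. Up to time $s_0^2$, their quadratic variations are at most $\kappa^2s_0^2$. By the exponential martingale inequality, this happens by time $s_0^2$ with probability at most $4\exp(-1/(4\kappa^2s_0^2))$.

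Next consider the norm. If $|v^\top z|\le\|z\|_*$ for all $z$, then $\|v\|\sqrt{\pi/2}=\mathbb E|v^\top Z|\le\kappa$. By duality, $\|\cdot\|_*$ is $\kappa$-Lipschitz. Since $\kappa s_0\le1/2$, Lévy's maximal inequality and Gaussian concentration give
$$\mathbb P\Big(\sup_{r\le s_0^2}\|B_r\|_*\ge1\Big)\le2\,\mathbb P\big(\|Z\|_*\ge1/s_0\big)\le2\exp\Big(-\frac1{8\kappa^2s_0^2}\Big).$$
A union bound yields
$$\mathbb P(\zeta\le s_0^2)\le6m\exp\Big(-\frac1{8\kappa^2s_0^2}\Big)=\frac\delta2 .\tag{3}$$

**The unbiased vector.** Put $g_r=\operatorname{Re}\nabla\ell(z_r)$ and $g^*=g_{s^2}$. Then $\|g^*\|\le G$. Applying (2) to each coordinate of $\nabla\ell$ gives $\mathbb Eg^*=\nabla\ell(w)$. If the coupling succeeds and $\zeta>s^2$, the client replies exactly $g^*$. Hence $\mathbb P(\hat g\neq g^*)\le\delta$.

**Bounding the variance.** Let $\Gamma$ be the reply that step 3 of Algorithm 2 would give at the point $w+B_{s_0^2}$. By (3), $\mathbb E\|\Gamma-g_{s_0^2}\|^2\le2G^2\delta$.

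The vector $\Gamma$ is a symmetric function of $k$ independent Brownian increments of duration $s^2$. Its centered conditional expectations given single increments are projections onto mutually orthogonal subspaces, and they have equal norms. Bessel's inequality shows that $\mathbb E[\Gamma\mid B_{s^2}]$ has variance at most $G^2/k$.

Given the path up to time $s^2$, the conditional mean of $\Gamma$ is $\mathbb E[\Gamma\mid B_{s^2}]$, and that of $g_{s_0^2}$ is $g^*$. Conditional expectation contracts $L^2$, so
$$\big(\mathbb E\|g^*-\mathbb Eg^*\|^2\big)^{1/2}\le G/\sqrt k+G\sqrt{2\delta}\le2G/\sqrt k .\qquad\square$$

### A.1. Proofs of the Corollaries

*Corollary 3.3.* Condition on $w_0,\dots,w_t$. The randomness used to encode the anchors of round $t$ has not affected these iterates. Theorem 3.2 therefore applies independently to the $S$ clients.

Given $\ell$, a reply has bias at most $2G\delta$ and satisfies $\mathbb E\|\hat g-\nabla\ell(w_t)\|^2\le4G^2/k+4G^2\delta\le6G^2/k$. Its overall variance is thus at most $\tilde\sigma^2:=2\sigma^2+12G^2/k$. For $\eta\le1/\beta$, smoothness and the identity $2\langle u,u'\rangle=\|u\|^2+\|u'\|^2-\|u-u'\|^2$ give
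$$\mathbb Ef(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2+2\eta G^2\delta^2+\frac{\beta\eta^2\tilde\sigma^2}{2S}.$$
Summing over $t$ bounds the average squared gradient by $2M/(\eta T)+\beta\eta\tilde\sigma^2/S+4G^2\delta^2$. Take $\eta=\min\{1/\beta,\sqrt{2MS/(\beta\tilde\sigma^2T)}\}$. $\square$

*Corollary 3.4.* The cubes of side $s$ centered at the possible values of $y$ have disjoint interiors and lie in a ball of radius $R+s\sqrt d$. Comparing volumes shows that there are at most $\big(\sqrt{2\pi e}\,(1+R/(s\sqrt d))\big)^d$ such values. Also $\|w_{t-\tau}-y\|^2\le ds^2/4$, so Lemma 4.1 sends the anchor in $O(d+\log(1/\delta))$ bits. $\square$

## B. Proof of Theorem 3.5

**Upper bounds.** Let $\|\cdot\|_*$ be the largest operator norm among the $L$ matrices. A standard real Gaussian matrix has expected operator norm at most $2\sqrt n$, so $\mathbb E\|Z\|_*\le4L\sqrt n$.

Let $\Omega$ be the set of complex weights at which every nonlinearity receives arguments in its open domain. Let the $a_j$ be all scalar arguments of (P4) and (P5), divided by $\rho$. There are $O(n)$ of them.

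To see that $U$ is compact, start from the ball $\|z-w\|_*\le1$ and impose the constraints line by line. Each is a closed constraint on functions that are already defined and continuous on the current compact set. It places the arguments of that line inside the domain of its nonlinearity.

Write $\mathrm d$ for the derivative with respect to all weights. We claim that on $U$, every vector $u$ and scalar $c$ of the program satisfy
$$\|u\|,\ \|\mathrm du\|_{\rm op}=O(\sqrt n),\qquad |c|,\ \|\nabla c\|=O(1).$$
This holds for the inputs, and each line preserves it.

- For (P1), the matrices have operator norm at most $A+1$ on $U$. In a direction $E$, the derivative is $E_lu+W_l\,\mathrm du[E]$, of norm $O(\sqrt n)\|E\|$. The transpose is identical.
- For (P2) and (P3), use the product rule and Cauchy–Schwarz.
- For (P4), the arguments lie in a convex tube containing $0$, on which the function has bounded derivatives. Hence it grows at most linearly there, and the chain rule bounds its derivative.
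- For (P5), the arguments lie in a compact subset of the domain that does not depend on $n$.

Thus $\|\nabla a_j\|=O(\sqrt n)$ and $\|\nabla\ell\|=O(1)$ on $U$. Part 1 now follows from Theorem 3.2. Part 2 follows from Corollary 3.4, because $\|w\|^2\le LA^2n$ gives $\|w\|^2/(ds^2)=O(\log(n/\delta))$.

**Lower bound.** Take $y=0$ and $\ell=(W_2\sqrt n\,e_1)^\top\tanh(W_1x)/n$. The gradient with respect to the first column of $W_2$ is $\tanh(W_1x)/\sqrt n$.

Let $W_2=0$ and $J=\lfloor R^2\rfloor$. Let the first $J$ columns of $W_1$ be $\xi_j/\sqrt n$ with $\xi_j\in\{\pm1\}^n$, and let the others vanish. A random $n\times J$ sign matrix has expected operator norm $O(\sqrt n)$. So for an absolute constant $A$, at least half of the sign matrices give $\|W_1\|_{\rm op}\le A$. Draw $\xi$ uniformly among these.

Let $\bar\xi$ be the conditional mean of $\xi$ given the message and the shared randomness. Let $\hat g_j$ be the estimate of the above gradient block when $x=\sqrt n\,e_j$. The bias bound gives
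$$\mathbb E\langle\hat g_j,\bar\xi_j\rangle=\mathbb E\langle\hat g_j,\xi_j\rangle\ge\sqrt n\,(\tanh1-\tfrac14)\ge\sqrt n/2 .$$
By Cauchy–Schwarz, $\mathbb E\|\bar\xi_j\|^2\ge n/(4V)$. A sign with mean $u$ has entropy at most $1-u^2/(2\ln2)$ bits. Hence the conditional entropy of $\xi$ is at most $nJ-nJ/(8V\ln2)$. With a $b$-bit message it is at least $nJ-1-b$, which proves the claim. $\square$

## C. Proofs of the Lower Bounds

The *mean function* $F(t)$ of a linear scheme is its expected estimate when $(w,x)$ is uniform subject to $\|w\|=R$, $\|x\|=1$ and $\langle w,x\rangle=t$. Let $\mathcal P(D,V,R)$ be the convex set of real polynomials of degree at most $D$ that satisfy
$$|p(z)|\le3\sqrt V\exp(48D|z|^2/R^2)\qquad\text{for all }z\in\mathbb C .$$
We use two lemmas, proved in §C.3.

**Lemma C.1.** *Let $D\ge\max\{b,1\}$ be an integer and $d>64D$. For every $b$-bit linear scheme with moment $V$, some $p\in\mathcal P(D,V,R)$ satisfies $|F-p|\le\sqrt V\,2^{b/2-D}$ on $[-R/4,R/4]$.*

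**Lemma C.2.** *Let $a\ge1$, $R\ge32a$, $\ln(1/\varepsilon)\ge40a$ and $D<R^2\ln(1/\varepsilon)/(3072a)$. Every $p\in\mathcal P(D,\varepsilon^{-2a},R)$ differs from $\tanh$ by more than $8\varepsilon$ somewhere on $[-R/4,R/4]$.*

### C.1. Proof of Theorem 5.1

Suppose $b$ is below the stated bound. Put $V=\varepsilon^{-2a}$, $D=b+\lceil(a+1)\log_2(1/\varepsilon)\rceil$ and $\mathcal P=\mathcal P(D,V,R)$. For small $c$ and large $C$, both lemmas apply. In the uniform norm on $[-R/4,R/4]$, every mean function is then within $\varepsilon$ of $\mathcal P$, whereas $\tanh$ is at distance at least $8\varepsilon$. This rules out bias $\varepsilon$ and proves part 1.

**Hard populations.** By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-R/4,R/4]$ such that $|\nu|$ is a probability measure and
$$\int\tanh\,d\nu\ge8\varepsilon+\sup_{p\in\mathcal P}\int p\,d\nu .$$
Since $0\in\mathcal P$ and $|\tanh|\le1$, we obtain
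$$\int\tanh\,d\nu\ge8\varepsilon,\qquad\int F\,d\nu\le2\tag{4}$$
for every $b$-bit linear scheme with moment $V$.

Draw $\bar w$ uniformly from the sphere of radius $R$, and draw a uniform sign $\theta$. To generate an example, draw $t\sim|\nu|$, draw a uniform unit vector $x$ with $\langle\bar w,x\rangle=t$, and set $\chi=\theta\,\frac{d\nu}{d|\nu|}(t)$.

**A stationary point reveals $\theta$.** The function $h(w)=\mathbb E[\chi\tanh\langle w,x\rangle]$ is $1$-Lipschitz, and $\theta h(\bar w)\ge8\varepsilon$. If $\|\nabla f(w,v)\|\le\varepsilon$, then $\|w-\bar w\|\le\varepsilon+|v|/2$ and $|v-h(w)/2|\le\varepsilon$. Hence
$$|v-h(\bar w)/2|\le3\varepsilon/2+|v|/4 .$$
If $\theta v\le0$, the left side is at least $|v|+4\varepsilon$, a contradiction. So $v$ has sign $\theta$.

**The replies hide $\theta$.** Fix a client, and define a linear scheme as follows. Given $\bar w$ and the shared randomness, send the message that maximizes the total variation $\Delta$ between the client's reply laws under $\theta=1$ and $\theta=-1$.

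Let $q(\cdot\mid x,\chi)$ be the reply law for this message, and let $q_0$ be that law at one fixed example. In $L^2(q_0)$, take
$$\Phi=\frac{q(\cdot\mid x,1)-q(\cdot\mid x,-1)}{q_0}.$$
Privacy gives $\|\Phi\|\le e^\alpha$. Let $\Psi$ be $4N$ times the sign of the difference between the reply laws under $\theta=1$ and $\theta=-1$. This scheme has moment at most $(4Ne^\alpha)^2\le V$, and by construction $\int F\,d\nu=8N\,\mathbb E\Delta$. By (4), $\mathbb E\Delta\le1/(4N)$.

Couple the runs for $\theta=\pm1$ client by client. As long as their transcripts agree, they send the same message. They therefore differ with probability at most $1/4$. The protocol identifies $\theta$ with probability at most $5/8<2/3$, which proves part 2.

**ReLU.** Put $D=b+\lceil\log_2V\rceil+3$. If $d>64D$, Lemma C.1 gives a continuous function within $3/8$ of the unit step near $0$, which is impossible. Hence $d\le64D$. $\square$

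### C.2. Proof of Theorem 5.2

Apply a shared uniform rotation to $w$ and $x$. On the spheres $\|w\|=R$ and $\|x\|=1$, the expected estimate then equals $F(\langle w,x\rangle)$ exactly. Let $p$ be given by Lemma C.1. Its error $\gamma=\sqrt V2^{b/2-D}$ satisfies $\gamma\le\min\{\varepsilon,2^{-D/2}\}$. In particular, $|p-\varphi|\le2\varepsilon$ on $[-R/4,R/4]$.

We need a growth bound around every $t$ with $|t|\le R/8$. Restrict the scheme to
$$w=\tfrac R{\sqrt2}(1,w'),\qquad x=\big(x_0,\sqrt{1-x_0^2}\,x'\big),\qquad x_0=\sqrt2\,t/R,$$
where $w',x'$ are unit vectors in $\mathbb R^{d-1}$. Then $\langle w,x\rangle=t+R'\langle w',x'\rangle$ for some $R'\ge R/2$. Lemma C.1, whose proof uses only inputs on the spheres, gives $p_t\in\mathcal P(D,V,R/2)$ with $|p_t(u)-F(t+u)|\le\gamma$ for $|u|\le R/8$.

The polynomial $p(t+\cdot)-p_t$ has degree at most $D$ and is bounded by $2\gamma$ on $[-R/8,R/8]$. Bernstein's growth inequality says that a polynomial of degree at most $D$ bounded by $1$ on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$ on $\mathbb C$. Therefore
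$$|p(t+z)-p_t(z)|\le2\cdot2^{-D/2}e^{8D|z|/R}\le2e^{192D|z|^2/R^2},$$
where we used $8u\le\frac12\ln2+192u^2$. It follows that $|p(t+z)|\le5\sqrt Ve^{192D|z|^2/R^2}$.

Finally, let $\|w\|\le R/8$, $\|x\|\le1$ and $t=\langle w,x\rangle$. The complex Gaussian $sZ^\top x$ is rotation invariant, so $\mathbb Ep(t+sZ^\top x)=p(t)$. The second moment is at most $25V/(1-768Ds^2/R^2)\le50V$. $\square$

### C.3. Technical Lemmata

We use two classical facts about a spherical harmonic $H$ of degree $j$ on $S^{d-1}$, with the uniform probability measure.

- **Hypercontractivity** (Beckner, 1992). For $q\ge2$, $\|H\|_q\le(q-1)^{j/2}\|H\|_2$. By Minkowski's inequality, this also holds for Hilbert-valued $H$.
- **The Funk–Hecke and Laplace formulas.** The average of $H$ over the unit vectors with inner product $u$ with a unit vector $e$ is $P_j(u)H(e)$. Here $P_j$ is the polynomial $\mathbb E(u+i\sqrt{1-u^2}\,\xi)^j$, and $\xi$ is one coordinate of a uniform point of $S^{d-2}$.

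Comparison with Gaussian moments gives $\|\xi\|_{L^j}\le\sqrt{j/(d-1)}$ for $j\ge1$.

*Proof of Lemma C.1.* Rescale to $R=1$ and fix all randomness. The messages partition the sphere into at most $2^b$ cells $A$, of measures $\mu_A$. Let $\Psi_A=\Psi\mathbf 1_A$, and let $\Phi_A$ be the client's function of $x$ for that message. Averaging the moment bound over independent uniform $w$ and $x$ gives
$$\mathbb E\sum_A\|\Psi_A\|_2^2\|\Phi_A\|_2^2\le V,\tag{5}$$
where the expectation is over the randomness. Cells for which either norm vanishes contribute nothing and may be discarded.

Let $\Pi_j$ be the projection onto harmonics of degree $j$. Then
$$F(u)=\sum_{j\ge0}c_jP_j(u),\qquad c_j=\mathbb E\sum_A\langle\Pi_j\Psi_A,\Pi_j\Phi_A\rangle .$$
By Cauchy–Schwarz and (5), $\sum_j|c_j|\le2^{b/2}\sqrt V$. Set $p=\sum_{j\le D}c_jP_j$.

**High degrees.** For real $|u|\le1/4$, the number $u+i\sqrt{1-u^2}\,\xi$ has modulus at most $1$. So for $j>D$,
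$$|P_j(u)|\le\big(|u|+\|\xi\|_{L^D}\big)^D\le(\tfrac14+\tfrac18)^D\le2^{-D}.$$
This gives the bound on $|F-p|$.

**Low degrees.** Let $H=\Pi_j\Psi_A$. By Hölder's inequality and hypercontractivity,
$$\|H\|_2^2=\langle\Psi_A,H\mathbf 1_A\rangle\le\|\Psi_A\|_2\,\mu_A^{1/2-1/q}(q-1)^{j/2}\|H\|_2 .$$
Concavity gives $\sum_A\mu_A^{1-2/q}\le2^{2b/q}$. With (5) and Cauchy–Schwarz, we obtain
$$|c_j|\le(q-1)^{j/2}2^{b/q}\sqrt V .$$
Letting $q\to\infty$ gives $|c_0|\le\sqrt V$. For $1\le j\le D$, the choice $q=2D/j$ gives $|c_j|\le(4D/j)^{j/2}\sqrt V$.

For complex $z$, we have $|\sqrt{1-z^2}|\le1+|z|$, so Laplace's formula gives $|P_j(z)|\le(2|z|+\frac18\sqrt{j/D})^j$. Hence
$$\frac{|c_jP_j(z)|}{\sqrt V}\le\Big(4|z|\sqrt{D/j}+\tfrac14\Big)^j\le2^{-j}\Big[\big(256D|z|^2/j\big)^{j/2}+1\Big]\le2^{-j}\big(e^{48D|z|^2}+1\big).$$
The last step uses $(r/j)^j\le e^{r/e}$ for $r\ge0$. Summing over $j$ shows that $p\in\mathcal P(D,V,1)$. $\square$

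*Proof of Lemma C.2.* Suppose $|p-\tanh|\le8\varepsilon$ on $[-R/4,R/4]$. The entire function $Q(z)=p(z)\cosh z-\sinh z$ satisfies $|Q(i\pi/2)|=1$.

Consider the upper half-disc of radius $r=8a\le R/4$. On its diameter, $|Q|\le8\varepsilon e^r$. On its arc, $|Q|\le4\varepsilon^{-a}e^r\exp(48Dr^2/R^2)$. The harmonic measure of the arc at $i\pi/2$ is $\frac4\pi\arctan\frac\pi{2r}\le\frac1{4a}$. Since $\ln|Q|$ is subharmonic,
$$0\le r+\tfrac34\ln(8\varepsilon)+\frac1{4a}\Big(\ln4+a\ln\frac1\varepsilon+\frac{48Dr^2}{R^2}\Big)\le8a+2-\frac12\ln\frac1\varepsilon+\frac{768aD}{R^2}.$$
As $8a+2\le\frac14\ln(1/\varepsilon)$, this forces $D\ge R^2\ln(1/\varepsilon)/(3072a)$, a contradiction. $\square$

## D. Future Work

Three questions remain. **(1)** The results are theoretical, and the sensitivity $\kappa$ of trained networks has yet to be measured. Our worst-case bound on it deteriorates with depth. **(2)** The encoder runs separately for each client and examines polynomially many candidates. A linear-time code with the same length would make the sublinear regime more practical. **(3)** Theorem 5.1 excludes ReLU on worst-case inputs. Sublinear downloads with small bias may still be possible for ReLU networks when the data distribution is smooth.
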